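\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\xhdr}[1]{\smallskip\noindent\textbf{#1.}\hspace{0.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}

\title{Benign Higher-Order Label Spreading Is Geodesically Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear higher-order label spreading uses nonconvex losses, in the hope that a local iteration still finds the global minimum on every hypergraph. We determine when this can happen. For an arbitrary family of nonnegative continuous hyperedge penalties, we prove that all losses with smoothed labels are free of spurious local minima if and only if the label space carries one system of geodesics along which every term of the loss is convex. For smooth penalties and a compact label space, gradient spreading then converges at a linear rate that does not depend on the number of nodes. For scalar labels the geodesics come from a single change of variables, which singles out the $p$-means with $1\le p\le 2$ among all symmetric homogeneous means. With uniqueness of minimizers as the hypothesis, the characterization holds on every proper metric space of labels. We show that properness is needed by constructing a complete metric space with a conical bicombing and no convex one, which answers a question of Descombes and Lang in the negative.
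\end{abstract}

\section{Introduction}

Label spreading classifies the nodes of a graph by passing a few known labels repeatedly along its edges. The standard version~\cite{zhou} is gradient descent on a convex quadratic loss, so it finds the global minimum on every graph and from every starting point.

Tudisco, Benson and Prokopchik~\cite{nhols} made the process nonlinear and higher-order. Their loss compares each node of a triangle with a nonlinear mean of the other two, and it is usually not convex. Their aim, pursued further in~\cite{hypernd}, was to keep the global guarantee for a broad class of such losses. This raises a basic question: \emph{which higher-order penalties give losses without spurious local minima, whatever the hypergraph and the labels?} We call such penalties benign.

One mechanism is familiar. If the penalties become convex once straight segments between labels are replaced by other curves, then so do all their sums. One might hope for other mechanisms, since a single function without spurious minima can be very irregular.

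Here we prove that there is no other mechanism (Theorem~\ref{thm:main}). Benign penalties of any order are jointly convex along a system of geodesics in the label space. The geodesics are the same for every node, every penalty and every hypergraph, and no smoothness, monotonicity or homogeneity is assumed. The proof has three steps. Absence of spurious minima forces uniqueness of minimizers, uniqueness produces a mixing function that obeys Jensen's inequality, and a self-similar spreading rule on the line turns this function into geodesics.

The qualitative hypothesis then improves to a quantitative one: label spreading converges linearly, at a rate independent of the size of the hypergraph (Theorem~\ref{thm:rate}). We also classify the benign penalties of the form used in~\cite{nhols} (Corollary~\ref{cor:means}), and we show that the geodesics can fail to exist in a label space that is only complete (Theorem~\ref{thm:counter}).

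\subsection{Related work}

\xhdr{Higher-order label spreading}
Convex hypergraph penalties, such as total variation~\cite{hein}, are benign. Global optimality for nonconvex losses under a normalization constraint is stated in~\cite{nhols,hypernd}, and we do not use those statements. The argument in~\cite[Lemma A.3]{nhols} takes the gradient of $f^\top F(f)$ to be $F+(JF)f$, whereas it is $F+(JF)^\top f$, and the Jacobian $JF$ is not symmetric in general. Our losses have no global constraint.

\xhdr{Hidden convexity}
Convexity along nonlinear curves is a standard sufficient condition for uniqueness and global convergence~\cite{brasco,fhh}. The closest converse we know is due to Boumal, Criscitiello and Rebjock~\cite{bcr}: a smooth, globally Polyak--\L{}ojasiewicz function on a contractible manifold is geodesically convex in some metric. That metric depends on the function and lives on its whole domain. Our geodesics serve all losses at once and act on one node at a time.

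\xhdr{Uniqueness and polymorphisms}
The idea that uniqueness forces convexity goes back to the Bunt--Motzkin theorem on Chebyshev sets, and our minimax step is of the type studied by Ricceri~\cite{ricceri}. Mixing functions resemble the fractional polymorphisms that govern valued constraint problems on finite domains~\cite{tz}, but they are deterministic. From that area we borrow the device of using one node for each input of the desired operation~\cite{jcg}.

\xhdr{Bicombings}
When the only penalty is a metric, our mixing functions are the conical bicombings of Descombes and Lang~\cite{dl}. On proper spaces, they improved these to convex bicombings, and Basso~\cite{basso} obtained consistent ones that are convex for pairs of geodesics of equal length. Section~\ref{sec:geo} builds on their use of discretely straight curves and limits. It gives both properties, for any family of penalties and without a triangle inequality. For complete spaces, the existence of a convex bicombing is asked in~\cite[Section 2]{dl}, and that of a consistent conical one in~\cite[Question 7.1]{bks}. Theorem~\ref{thm:counter} answers both questions negatively.

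\section{Background on Label Spreading Losses}

Labels lie in a proper metric space $(X,d)$, that is, one whose closed balls are compact. The \emph{edge penalty} is a continuous function $\kappa\colon X^2\to[0,\infty)$ that vanishes exactly on the diagonal, and whose sublevel sets $\{x:\kappa(x,y)\le r\}$ are compact. We often use the fact that, uniformly on any compact set, $\kappa(x,y)$ is small if and only if $d(x,y)$ is small. The \emph{higher-order penalties} are a family $\Psi$ of continuous functions $\psi\colon X^k\to[0,\infty)$, where $k$ may depend on $\psi$.

A \emph{soft label} is a finite Borel measure $Y$ on $X$ for which $\ell_Y(x)=\int\kappa(x,y)\,dY(y)$ is finite and continuous. A \emph{loss} on $n$ nodes is a function
\begin{equation}\label{eq:loss}
\vartheta(f)=\sum_i \ell_{Y_i}(f_i)+\sum_{ij}A_{ij}\,\kappa(f_i,f_j)+\sum_{e}\tau_e\,\psi_e(f_e),\qquad f\in X^n .
\end{equation}
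Here $A_{ij},\tau_e\ge0$ and $\psi_e\in\Psi$, and $e$ runs over finitely many ordered tuples of distinct nodes. The loss is \emph{smoothed} if every $Y_i$ has full support. We fix one soft label $\nu$ of full support, obtained by placing rapidly decreasing masses on a dense sequence. By Fatou's lemma a smoothed loss has compact sublevel sets, so it has a minimizer.

In the \emph{Euclidean setting}, $X\subseteq\RR^c$ is closed and convex with nonempty interior, and $\kappa(x,y)=|x-y|^2$. Examples are $[0,\infty)$, $[0,1]^c$, and the probability simplex within its affine hull. The second sum in~\eqref{eq:loss} is then the graph Laplacian form, and up to a constant
\[
\ell_{Y_i}(x)=m_i|x-y_i|^2,
\]
where $m_i$ is the mass of $Y_i$ and $y_i$ is its mean. Smoothed losses correspond exactly to $m_i>0$ and $y_i\in\operatorname{int}X$; to realize such a pair, add a point mass to a small multiple of $\nu$. For $X=[0,\infty)$ this is the positivity of labels required in~\cite{nhols}. Apart from degree scalings, the loss considered there is~\eqref{eq:loss} with the penalty
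\begin{equation}\label{eq:psiM}
\psi_M(x_1,x_2,x_3)=\big(x_1-M(x_2,x_3)\big)^2,
\end{equation}
where $M$ is a nonlinear mean.

\section{Benign Penalties and Geodesic Convexity}

\subsection{Mixing functions and the main theorem}

A \emph{term} is a member of $\Psi$, or $\kappa$, or one of the functions $\kappa(\cdot,y)$. A \emph{compatible mixing function} is a continuous map $\sigma\colon X\times X\times[0,1]\to X$ such that every term $\psi$ satisfies
\begin{equation}\label{eq:jensen}
\psi\big(\sigma(x_1,z_1,t),\dots,\sigma(x_k,z_k,t)\big)\le(1-t)\,\psi(x_1,\dots,x_k)+t\,\psi(z_1,\dots,z_k).
\end{equation}
The terms $\kappa(\cdot,y)$ force $\sigma(x,z,0)=x$, $\sigma(x,z,1)=z$ and $\sigma(x,x,t)=x$. We apply $\sigma$ to vectors entrywise. We call $\sigma$ \emph{consistent} if
\begin{equation}\label{eq:consistent}
\sigma\big(\sigma(x,z,r),\sigma(x,z,s),t\big)=\sigma\big(x,z,(1-t)r+ts\big)\qquad\text{for all } r,s,t\in[0,1].
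\end{equation}
In that case the curves $\sigma(x,z,\cdot)$ form a \emph{system of geodesics}: every piece of one of them, run in either direction, is again one of them. Every term, and thus every loss, is then a convex function of $t$ along these curves. As with an affine connection, the curves need not be shortest paths for $d$.

\begin{theorem}\label{thm:main}
For any $X$, $\kappa$ and $\Psi$ as above, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item Every smoothed loss has exactly one global minimizer.
\item Every smoothed loss has exactly one local minimizer.
\item There is a compatible mixing function.
\item There is a consistent compatible mixing function, that is, a system of geodesics along which all terms are convex.
\end{enumerate}
In the Euclidean setting, they are also equivalent to the following.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep,start=5]
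\item Every local minimizer of every smoothed loss is a global minimizer.
\end{enumerate}
\end{theorem}

The implications (d)$\Rightarrow$(c), (b)$\Rightarrow$(a) and (b)$\Rightarrow$(e) are immediate. We prove (c)$\Rightarrow$(d) later, as Theorem~\ref{thm:geo}, and the remaining three now.

\begin{proof}[Proof of \textup{(c)$\Rightarrow$(b)}]
Let $x\ne z$ and $0<t<1$. The function
\[
y\mapsto(1-t)\kappa(x,y)+t\kappa(z,y)-\kappa(\sigma(x,z,t),y)
\]
is continuous, nonnegative, and positive at $y=\sigma(x,z,t)$. Its integral against a label of full support is therefore positive. Hence, if $f^*$ is a global minimizer of a smoothed loss and $f\ne f^*$, then
\[
\vartheta(\sigma(f,f^*,t))<(1-t)\vartheta(f)+t\vartheta(f^*)\le\vartheta(f).
\]
Letting $t\to0$ shows that $f$ is not a local minimizer.
\end{proof}

\begin{proof}[Proof of \textup{(e)$\Rightarrow$(a)}]
We count the empty set as connected.

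\emph{Step 1: smoothed losses have connected sublevel sets.}
Suppose that $\{\vartheta\le a\}$ is the disjoint union of nonempty compact sets $K_1$ and $K_2$, with a global minimizer $f^*$ in $K_1$. Let $W$ be a compact neighborhood of $K_2$ in $X^n$ that misses $K_1$, so that $\vartheta>a$ on $\partial W$. For small $\ep>0$, the smoothed loss $\vartheta(f)+\ep|f-f^*|^2$ attains its minimum over $W$ in the interior of $W$. Its only global minimizer is $f^*\notin W$, which contradicts (e).

\emph{Step 2: sets of minimizers inherit this property.}
A \emph{quadratic energy} is a function
\[
\theta(x_1,\dots,x_N)=\sum_j\big(a_j|x_j|^2+b_j\cdot x_j\big)+\sum_{jl}A_{jl}|x_j-x_l|^2+\text{const},
\]
with $a_j\in\RR$, $b_j\in\RR^c$ and $A_{jl}\ge0$. Call a nonempty compact set $P\subseteq X$ \emph{tame} if, for every $N$, every quadratic energy has connected sublevel sets on $P^N$. Tame sets are connected, as $\theta=0$ shows.

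Let $\vartheta$ be either a smoothed loss on $X^n$, or a quadratic energy on $P^n$ with $P$ tame. Let $Z$ be its set of minimizers, and fix a node $i$. We claim that $P'=\{f_i:f\in Z\}$ is tame.

Given a quadratic energy $\theta$ in $N$ variables, let $\Theta$ be the sum of $N$ copies of $\vartheta-\min\vartheta$ on disjoint sets of nodes, and let $\theta$ act on the $N$ copies of node $i$. For small $\ep>0$, the function $\Theta+\ep\theta$ is of the same kind as $\vartheta$, up to a constant. For losses this holds because $m_i>0$ and $y_i\in\operatorname{int}X$ are open conditions. Thus the sets $\{\theta+\Theta/\ep\le a\}$ are compact and connected. As $\ep\downarrow0$ they decrease to $Z^N\cap\{\theta\le a\}$, which is therefore connected. So is its projection $(P')^N\cap\{\theta\le a\}$, and the claim follows.

\emph{Step 3: tame sets are points.}
This implies (a), by Step 2. Suppose it is false. Among the tame sets with at least two points, choose $P$ so that the affine hull $H$ of its lift
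\[
\widehat P=\{(x,|x|^2):x\in P\}
\]
has the smallest dimension $r\ge1$. Affine functions of $(x,|x|^2)$ are quadratic energies. By Step 2 and the minimality of $r$, each supporting hyperplane of $\operatorname{conv}\widehat P$ in $H$ meets $\widehat P$ in a single point. Hence the relative boundary of $\operatorname{conv}\widehat P$ lies in $\widehat P$.

A relative interior point of $\operatorname{conv}\widehat P$ lies strictly above the paraboloid $\{(x,|x|^2)\}$. Each ray in $H$ from this point meets $\widehat P$, and by convexity it meets the paraboloid at most once. So $H$ contains no vertical line, and $\widehat P$ is the whole intersection of $H$ with the paraboloid. In other words, $P$ is a round sphere, of some radius $R>0$, in an affine subspace of dimension $r$. Since $P$ is connected, $r\ge2$.

Take a vector $b$ of length $R$ parallel to that subspace. Step 2, applied to the quadratic energy $|x_1-x_2-b|^2$ on $P^2$, shows that $P\cap(P+b)$ is tame. This set is a sphere of radius $\sqrt3R/2$ in an affine subspace of dimension $r-1\ge1$. It has at least two points and its lift spans dimension $r-1$, a contradiction.
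\end{proof}

\begin{proof}[Proof of \textup{(a)$\Rightarrow$(c)}]
We use $I=X\times X\times[0,1]$ as a set of nodes. Let $s$ be uniformly distributed on $[0,1]$. For $i=(x,z,t)$, let the random label $\xi_i$ equal $z$ if $s<t$, and $x$ otherwise. We look for $f\in X^I$ such that
\begin{equation}\label{eq:dominate}
\psi(f_{i_1},\dots,f_{i_k})\le\EE\,\psi(\xi_{i_1},\dots,\xi_{i_k})
\end{equation}
for all terms $\psi$ and all distinct $i_1,\dots,i_k$.

Given such an $f$, put $\sigma(i)=f_i$. This map is continuous, because $\kappa(f_i,f_{i'})\le\EE\,\kappa(\xi_i,\xi_{i'})\to0$ as $i\to i'$. By perturbing the last coordinates of the nodes, we see that~\eqref{eq:dominate} holds for repeated nodes as well. For nodes with a common value of $t$, it is~\eqref{eq:jensen}.

Fix $o\in X$. The constraint~\eqref{eq:dominate} for the term $\kappa(\cdot,o)$ confines each $f_i$ to a nonempty compact set. By Tychonoff's theorem it suffices to satisfy finitely many constraints at a time. They involve a finite set $V\subset I$, and we include among them the confining constraints for $V$. Write them as $J_j(f)\le\bar J_j$ for $j=1,\dots,N$, where $\bar J_j=\EE J_j(\xi)$. Also set $J_0(f)=\sum_{i\in V}\ell_\nu(f_i)$ and $\bar J_0=\EE J_0(\xi)$. For $\ep>0$ and a probability vector $w\in\RR^N$, let
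\[
\Lambda(f,w)=\ep\big(J_0(f)-\bar J_0\big)+\sum_{j=1}^N w_j\big(J_j(f)-\bar J_j\big),\qquad f\in X^V.
\]
Up to a constant, $\Lambda(\cdot,w)$ is a smoothed loss, so it has a unique minimizer $f^w$. Its minimum satisfies $G(w):=\Lambda(f^w,w)\le\EE\Lambda(\xi,w)=0$. Thus all the $f^w$ lie in one sublevel set of $J_0$, and uniqueness makes $w\mapsto f^w$ continuous.

Let $w$ maximize $G$, let $e_j$ be the $j$th unit vector, and put $w'=(1-\eta)w+\eta e_j$ with $0<\eta<1$. Since $\Lambda$ is affine in its second argument,
\[
(1-\eta)G(w)+\eta\,\Lambda(f^{w'},e_j)\le G(w')\le G(w).
\]
Hence $\Lambda(f^{w'},e_j)\le G(w)\le0$. Letting $\eta\to0$ gives $J_j(f^w)\le\bar J_j+\ep\bar J_0$ for every $j\ge1$. As $\ep\to0$, the confining constraints keep these points in a compact set, and any limit point satisfies all $N$ constraints.
\end{proof}

\subsection{Global convergence}

In the Euclidean setting, the spreading process of a differentiable loss is
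\begin{equation}\label{eq:spread}
f_i^{(r+1)}=\Pi_X\big(f_i^{(r)}-L^{-1}\nabla_i\vartheta(f^{(r)})\big),\qquad r=0,1,2,\dots,
\end{equation}
where $\Pi_X$ is the projection onto $X$. Each node reads only the labels in its own edges and hyperedges. Local minimizers are fixed points of~\eqref{eq:spread}, so (e) is necessary for convergence to a global minimizer from every start. The next theorem shows that it is sufficient, with a rate. The iteration does not need to know the geodesics.

\begin{theorem}\label{thm:rate}
In the Euclidean setting, let $X$ be compact with diameter $D$, and assume \textup{(e)}. Let $\vartheta$ be a loss with $m_i\ge m>0$ and $\operatorname{dist}(y_i,\partial X)\ge\rho>0$ for all $i$, whose gradient is $L$-Lipschitz for some $L\ge m$. Then, for every $f^{(0)}\in X^n$,
\[
\vartheta(f^{(r)})-\min\vartheta\le\Big(1-\Big(\frac{m\rho}{6LD}\Big)^2\Big)^r\big(\vartheta(f^{(0)})-\min\vartheta\big).
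\]
\end{theorem}

For finitely many penalties with Lipschitz gradients, $L$ is bounded in terms of the weighted degrees and the $m_i$, so the rate does not depend on $n$. As in~\cite{fhh}, we compare each step with a point on a hidden segment. Here that segment need not be Lipschitz, and label smoothing makes up for this.

\begin{proof}
Let $\sigma$ be given by (c), let $f^*$ be the minimizer, and put $t=(m\rho/6LD)^2\le1/2$. Write $f=f^{(r)}$ and $g=\sigma(f,f^*,t)$, and set $p_i=g_i-f_i$ and $q_i=f_i^*-f_i$. The function
\[
a_i(y)=(1-t)|f_i-y|^2+t|f_i^*-y|^2-|g_i-y|^2
\]
is affine with gradient $2(p_i-tq_i)$, and it is nonnegative on $X$ by~\eqref{eq:jensen}. Let $\bar a_i=a_i(y_i)$. Since $X$ contains the ball of radius $\rho$ about $y_i$, we have $2|p_i-tq_i|\le\bar a_i/\rho$. It follows that $a_i(y)\le\bar a_i(\rho+|y-y_i|)/\rho\le\bar a_iD/\rho$ on $X$. Now
\[
a_i(g_i)=|p_i-tq_i|^2+t(1-t)|q_i|^2\qquad\text{and}\qquad a_i(f_i)=t|q_i|^2-|p_i|^2\ge0 .
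\]
The first identity gives $t|q_i|^2\le2\bar a_iD/\rho$, and the second gives $|p_i-tq_i|\le2\sqrt t\,D$. Therefore
\[
|p_i|^2\le2t^2|q_i|^2+2|p_i-tq_i|^2\le(4t+2\sqrt t)\,\bar a_iD/\rho\le m\bar a_i/L .
\]
The point $f^{(r+1)}$ minimizes the upper bound $\vartheta(f)+\nabla\vartheta(f)\cdot(u-f)+\frac L2|u-f|^2$ for $\vartheta(u)$ over $u\in X^n$. This bound is at most $\vartheta(u)+L|u-f|^2$. Taking $u=g$, and applying~\eqref{eq:jensen} to the edges and hyperedges, we obtain
\[
\vartheta(f^{(r+1)})\le(1-t)\vartheta(f)+t\vartheta(f^*)-\sum_im_i\bar a_i+L\sum_i|p_i|^2\le(1-t)\vartheta(f)+t\vartheta(f^*).\qedhere
\]
\end{proof}

\subsection{From mixing functions to geodesics}\label{sec:geo}

The following result completes the proof of Theorem~\ref{thm:main}. The lemmas it uses are in Appendix~\ref{app}.

\begin{theorem}\label{thm:geo}
If there is a compatible mixing function $\sigma$, then there is a consistent one.
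\end{theorem}

We obtain the geodesic from $x$ to $z$ by spreading these two labels along a long interval. The difficulty is that a piece of the resulting curve, stretched to full length, is in equilibrium for a different step size. We therefore need a rule whose equilibria survive a change of scale.

Let $\mathcal C$ be the space of continuous curves $[-1,1]\to X$ with the uniform topology, and let $0<v\le1$. A \emph{spreading rule} with variance $v$ is a map $B\colon\mathcal C\to X$ with the following property. For every term $\psi$, all $u_1,\dots,u_k\in\mathcal C$, all $a_0,a_1\in\RR$ and all $a_2\ge0$,
\begin{equation}\label{eq:rule}
\psi(u_1(s),\dots,u_k(s))\le a_0+a_1s-a_2s^2\ \text{ on }[-1,1]
\quad\Longrightarrow\quad
\psi(Bu_1,\dots,Bu_k)\le a_0-a_2v .
\end{equation}
The linear model is averaging against a centered probability measure of variance at least $v$. A curve $U$ is \emph{harmonic at $t$ with step $\delta\ne0$} if $U(t)=B(s\mapsto U(t+\delta s))$.

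\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Choose $\lambda_n\in(1,6/5]$ with $\lambda_n\to1$, and let $B_n$ be the rule that Lemma~\ref{lem:similar} gives for $\lambda_n$. For $x,z\in X$, let $U_n=U_n^{xz}$ be the curve that Lemma~\ref{lem:exist} gives for $B_n$. It is harmonic on $[0,1]$ with step $1/n$, and its values lie in a compact set independent of $n$.

\emph{The limit curves.}
For $0<r<1$, apply Lemma~\ref{lem:max} to $\kappa(U_n(t),U_n(t+r))$ on $[0,1-r]$. By~\eqref{eq:ends}, when $r$ is small and $n$ is large, both arguments are close to $x$ on the left collar and close to $z$ on the right collar. Hence $\sup_t d(U_n(t),U_n(t+r))\to0$ as $r\to0$ and $n\to\infty$. Each $U_n$ is continuous, so the sequence is equicontinuous on $[0,1]$. Fix a free ultrafilter on the integers, the same for all $x$ and $z$. By the Arzel\`a--Ascoli theorem, $U_n^{xz}$ converges uniformly along it to a continuous curve $\gamma_{xz}$, which runs from $x$ to $z$ by~\eqref{eq:ends}.

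\emph{Convexity at all speeds.}
Let $p_i(t)=a_i+b_it$ map $[0,1]$ into itself, for $i=1,\dots,k$. We claim that, for every term $\psi$,
\[
F(t)=\psi\big(\gamma_{x_1z_1}(p_1(t)),\dots,\gamma_{x_kz_k}(p_k(t))\big)
\]
is convex. By continuity we may assume that every $b_i\ne0$. Since $\lambda_n\to1$, there are numbers $b_{i,n}\to b_i$ such that, for large $n$, $\sqrt n\,b_{i,n}=(-\lambda_n)^j$ for some integer $j=j(i,n)\ge0$.

Fix $[\alpha,\beta]\subset(0,1)$, so that $p_i([\alpha,\beta])\subset(0,1)$. By Lemma~\ref{lem:similar}, the curve $U_n^{x_iz_i}$ is harmonic with step $(-\lambda_n)^j/n=b_{i,n}/\sqrt n$ at each point of $[0,1]$ whose distance from the ends is at least $|b_{i,n}|/\sqrt n$. For large $n$, the $k$ curves $t\mapsto U_n^{x_iz_i}(a_i+b_{i,n}t)$ are therefore harmonic on $[\alpha,\beta]$ with the \emph{same} step $1/\sqrt n$. Apply Lemma~\ref{lem:max} to them and pass to the limit. For every affine function $l$, we find that $F-l$ attains its maximum over $[\alpha,\beta]$ at an endpoint. As $F$ is continuous, this proves the claim.

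\emph{Conclusion.}
Taking $p_i(t)=t$ shows that $(x,z,t)\mapsto\gamma_{xz}(t)$ satisfies~\eqref{eq:jensen}. The terms $\kappa(\cdot,y)$ make this map locally bounded, and the term $\kappa$ then makes it continuous. Finally, let $x'=\gamma_{xz}(r)$ and $z'=\gamma_{xz}(s)$. The function
\[
t\mapsto\kappa\big(\gamma_{x'z'}(t),\gamma_{xz}((1-t)r+ts)\big)
\]
is convex and nonnegative, and it vanishes at $0$ and $1$. So it vanishes identically, which is~\eqref{eq:consistent}.
\end{proof}

\section{Examples}

We first make the theorem explicit for scalar labels, and then test its hypothesis on the label space.

\subsection{Scalar labels}

When classes are spread one at a time, as in~\cite{zhou,nhols}, the label space is an interval.

\begin{corollary}\label{cor:scalar}
Let $X\subseteq\RR$ be a closed interval. The conditions of Theorem~\ref{thm:main} hold if and only if there is a continuous, strictly increasing $\Phi\colon X\to\RR$ such that every term is convex in the variables $\Phi(x_1),\dots,\Phi(x_k)$.
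\end{corollary}

\begin{proof}
Given $\Phi$, a compatible mixing function is
\begin{equation}\label{eq:Phi}
\sigma(x,z,t)=\Phi^{-1}\big((1-t)\Phi(x)+t\Phi(z)\big).
\end{equation}
Conversely, let $\sigma$ be as in (d), and let $\gamma=\sigma(x,z,\cdot)$ with $x\ne z$. Suppose that $\gamma(r)=\gamma(s)=y$. Reversing $\gamma$ if necessary, we may assume $y\ne z$. Let $q<1$ be the last time at which $\gamma$ equals $y$. By~\eqref{eq:consistent}, the last time at which $\sigma(y,z,\cdot)$ equals $y$ is both $(q-r)/(1-r)$ and $(q-s)/(1-s)$, so $r=s$.

Thus, for $x<z$, the curve $\gamma$ is an increasing homeomorphism onto $[x,z]$. By~\eqref{eq:consistent}, the inverse maps for nested intervals agree up to an affine map. Normalized at two fixed points, they patch together to a function $\Phi$ satisfying~\eqref{eq:Phi}.
\end{proof}

\begin{corollary}\label{cor:means}
Let $X=[0,\infty)$ and $\kappa(x,y)=(x-y)^2$. Let $M\colon X^2\to X$ be continuous, symmetric and one-homogeneous, with $M(1,1)=1$. Then $\Psi=\{\psi_M\}$ satisfies \textup{(e)} if and only if $M(x,z)=((x^p+z^p)/2)^{1/p}$ with $1\le p\le2$.
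\end{corollary}

\begin{proof}
Assume (e), and take $\Phi$ from Corollary~\ref{cor:scalar}. The zero set of $\psi_M$ is the graph of $M$, and it is convex in the new variables. So $M$ is affine in those variables. Symmetry and $M(x,x)=x$ give $\Phi(M(x,z))=(\Phi(x)+\Phi(z))/2$. The only homogeneous means of this form are the power means, for which $\Phi$ is an affine image of $x^p$ or $\log x$~\cite[Section 3.3]{hlp}. As $\Phi(0)$ is finite, we may take $\Phi(x)=x^p$ with $p>0$. Convexity of $(u^{1/p}-y)^2$ in $u$ forces $p\le2$ when $y=0$, and $p\ge1$ when $y$ is large.

Conversely, let $1\le p\le2$. Minkowski's inequality and the power mean inequality give
\[
|M(x,z)-M(x',z')|^2\le M(|x-x'|,|z-z'|)^2\le\tfrac12|x-x'|^2+\tfrac12|z-z'|^2 .
\]
So $\kappa$ is convex in the variables $x^p$. In those variables, $\psi_M$ is $\kappa$ composed with a linear map.
\end{proof}

Of the five means tested in~\cite{nhols}, the arithmetic and $L^2$ means are therefore benign. The harmonic, geometric and maximum means each produce a spurious local minimum on some weighted hypergraph of ordered triples. If only symmetric tensors are allowed, the criterion is Corollary~\ref{cor:scalar} applied to the symmetrization of~\eqref{eq:psiM}.

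\subsection{A complete label space with no convex system of geodesics}

A \emph{bicombing} $\sigma$ on a metric space selects a constant speed shortest path $\sigma(x,z,\cdot)$ from each $x$ to each $z$. It is \emph{conical} if~\eqref{eq:jensen} holds for $\psi=d$, and \emph{convex} if $d(\sigma(x,z,t),\sigma(x',z',t))$ is always convex in $t$. The next theorem shows that (c)$\Rightarrow$(d) fails without properness, already for $\kappa=d$ and $\Psi=\emptyset$.

\begin{theorem}\label{thm:counter}
There is a complete separable metric space $X$ with a conical bicombing, and two points of $X$ that are not joined by any curve $\zeta\colon[0,1]\to X$ for which all the functions $t\mapsto d(\zeta(t),y)$, $y\in X$, are convex. In particular, $X$ has no convex bicombing and no consistent conical bicombing.
\end{theorem}

We use the following facts about Isbell's injective hull; see~\cite{lang} and~\cite[Sections 2 and 3]{dl}. For a compact metric space $S$, let $E(S)$ be the set of functions $g$ on $S$ such that
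\begin{equation}\label{eq:hull}
g(a)=\sup_{b\in S}\big(d(a,b)-g(b)\big)\qquad\text{for all }a\in S,
\end{equation}
with the supremum metric. It is compact and has a conical bicombing. It contains an isometric copy of $S$, and $d(g,a)=g(a)$ for $a\in S$. If $S'\subseteq S$ is compact, then $E(S')$ embeds isometrically in $E(S)$, fixing $S'$, and the image is a $1$-Lipschitz retract of $E(S)$.

\begin{proof}
We start from the bigon $S$ of~\cite[Example 3.5]{dl}. It consists of two unit speed segments $\alpha,\beta\colon[0,1]\to S$ from $x$ to $z$, with
\[
d(\alpha(s),\beta(r))=s+r-2sr .
\]
For instance, take the indicator functions of $[0,s]\times[0,1]$ and $[0,1]\times[0,r]$ in $L^1$. For even $n$, let $S_n$ consist of all of $\alpha$ and the points $\beta(j/n)$, $0\le j\le n$. For odd $n$, exchange $\alpha$ and $\beta$.

Let $E=E(S)$, let $E_n\subseteq E$ be a copy of $E(S_n)$, and let $\pi_n\colon E\to E_n$ be a $1$-Lipschitz retraction. For $g\in E$ we have $\pi_ng\le g$ on $S_n$. Both functions are $1$-Lipschitz, so $\pi_ng\le g+2/n$ on $S$. Then~\eqref{eq:hull} gives $\pi_ng\ge g-2/n$. Thus $\pi_n$ converges uniformly to the identity.

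Let $X$ be the set of sequences $(g_n,h_n)_{n\ge1}$ such that $g_n\in E_n$, the $g_n$ converge in $E$, and the $h_n$ are real numbers tending to $0$. With the metric
\[
\sup_n\big(d(g_n,g_n')+|h_n-h_n'|\big),
\]
it is complete and separable. If $\sigma$ is a conical bicombing on $E$, then the paths with coordinates
\[
\big(\pi_n\sigma(g_n,g_n',t),\ (1-t)h_n+th_n'\big)
\]
stay in $X$ and form a conical bicombing.

Suppose that $\zeta(t)=(g_n(t),h_n(t))_n$ joins the constant sequences $(x,0)$ and $(z,0)$, and that its distance to every point is convex. Its distances to the two ends are at most $t$ and $1-t$. This forces $h_n(t)=0$, $d(g_n(t),x)=t$ and $d(g_n(t),z)=1-t$. For $a\in S_n$, consider the point of $X$ whose $n$th coordinate is $(a,1)$ and whose other coordinates are $(x,0)$. Its distance to $\zeta(t)$ is $1+d(g_n(t),a)$. Hence $d(g_n(t),a)$ is convex in $t$, and it is continuous on $[0,1]$.

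Let $n$ be even. For $r\in\{0,1/n,\dots,1\}$ put
\[
w_r(t)=t+r-2tr-d(g_n(t),\beta(r)).
\]
These functions vanish at $t=0$ and $t=1$, and $w_0=w_1=0$. Formula~\eqref{eq:hull} for $E(S_n)$ gives
\begin{equation}\label{eq:pieces}
d(g_n(t),\alpha(s))=\max_r\big((1-2r)(s-t)+w_r(t)\big).
\end{equation}
Indeed, these are the contributions of the points $b=\beta(r)$. A point $b=\alpha(s')$ contributes at most $|s-s'|-|t-s'|\le|s-t|$, which is already covered by $r\in\{0,1\}$.

Suppose that $\mu=\max_{r,t}w_r(t)$ is positive. Let $t_0\in(0,1)$ be the first time at which some $w_r$ equals $\mu$, and let $r$ be the smallest index with $w_r(t_0)=\mu$. For $s$ slightly larger than $t_0$, this $r$ is the only maximizer in~\eqref{eq:pieces} at $t=t_0$, and hence at all nearby $t$. So $w_r$ is convex near its maximum point $t_0$, and therefore constant there. This contradicts the choice of $t_0$.

Thus $\mu=0$, and~\eqref{eq:pieces} with $s=t$ gives $g_n(t)=\alpha(t)$. In the same way, $g_n(t)=\beta(t)$ for odd $n$. Since $d(\alpha(1/2),\beta(1/2))=1/2$, the sequence $g_n(1/2)$ does not converge, which contradicts $\zeta(1/2)\in X$.
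\end{proof}

\section{Discussion}

We have shown that a label spreading loss of the form~\eqref{eq:loss} can be benign on all hypergraphs for only one reason. Designing a benign nonconvex penalty is the same as choosing a geometry on the labels, and for scalar labels it is the same as choosing one function $\Phi$. For smooth penalties on a compact convex label space there is also no intermediate behavior: either gradient spreading gets stuck on some smoothed instance, or it converges linearly on all of them.

The theorem concerns guarantees that hold for every hypergraph and every choice of weights. It does not exclude good behavior of other penalties on random or geometric hypergraphs, and it does not cover the global normalization used in~\cite{nhols}. It would also be useful to know when, for vector labels and smooth penalties, the geodesics can be taken to come from an affine connection.

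\appendix
\section{Lemmas on spreading rules}\label{app}

Throughout, $\sigma$ is a compatible mixing function.

\begin{lemma}\label{lem:fixed}
The set $\mathcal B$ of spreading rules with variance $v$ is nonempty and compact for pointwise convergence. The map $(B,u)\mapsto Bu$ is continuous on $\mathcal B\times\mathcal C$. Every continuous map $T\colon\mathcal B\to\mathcal B$ has a fixed point.
\end{lemma}

\begin{proof}
The map $u\mapsto\sigma(u(-1),u(1),1/2)$ is a rule. By~\eqref{eq:rule}, every rule satisfies
\[
\kappa(Bu,y)\le\max_s\kappa(u(s),y)\qquad\text{and}\qquad\kappa(Bu,Bu')\le\max_s\kappa(u(s),u'(s)).
\]
By the first bound, $\mathcal B$ is a closed subset of a product of compact sets. The two bounds together make $\mathcal B$ equicontinuous, which gives joint continuity.

For the fixed point we follow the usual proof of the Schauder--Tychonoff theorem. Given rules $B_1,\dots,B_N$ and a probability vector $w$, define $B_w$ by induction on $N$. If $w_N=1$, let $B_w=B_N$. Otherwise let
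\[
B_wu=\sigma(B_{w'}u,B_Nu,w_N),\qquad w'=(w_1,\dots,w_{N-1})/(1-w_N).
\]
By~\eqref{eq:jensen}, $B_w$ is a rule and
\begin{equation}\label{eq:mix}
\kappa(B_wu,y)\le\sum_jw_j\,\kappa(B_ju,y).
\end{equation}
The map $w\mapsto B_w$ is continuous. At $w_N=1$ this follows from~\eqref{eq:mix} with $y=B_Nu$, and elsewhere it follows by induction.

Fix a finite set $\mathcal F\subset\mathcal C$ and $\eta>0$. Cover $\mathcal B$ by finitely many open sets of the form
\[
\{B:\kappa(B_ju,Bu)<\eta\text{ for all }u\in\mathcal F\},\qquad j=1,\dots,N,
\]
and let $\chi=(\chi_1,\dots,\chi_N)$ be a subordinate partition of unity. Brouwer's theorem gives $w$ with $w=\chi(TB_w)$. By~\eqref{eq:mix}, the rule $B=B_w$ satisfies $\kappa(Bu,(TB)u)\le\eta$ for all $u\in\mathcal F$. As $\mathcal F$ and $\eta$ vary, these conditions define closed subsets of $\mathcal B$ with the finite intersection property. A common point is fixed by $T$.
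\end{proof}

\begin{lemma}\label{lem:similar}
For each $\lambda\in(1,6/5]$ there is a spreading rule with the following property. If $j\ge0$ is an integer and a curve is harmonic with step $\delta$ at every point within $(\lambda^j-1)|\delta|$ of $t$, then it is harmonic at $t$ with step $(-\lambda)^j\delta$.
\end{lemma}

\begin{proof}
Put $h=\lambda-1$ and $v=h^2/2$. For $u\in\mathcal C$, let $\tilde u(s)=u(-s/\lambda)$ on $[-\lambda,\lambda]$. For a rule $B$ with variance $v$, define $u^B\in\mathcal C$ by
\[
u^B(s)=\begin{cases}
\sigma\big(\tilde u(s),\,B(\tilde u(s+\cdot)),\,1-s^2/h^2\big),&|s|\le h,\\
\tilde u(s),&h\le|s|\le1,
\end{cases}
\]
and set $(TB)u=Bu^B$.

We check that $TB$ is a rule with variance $v$. Assume the hypothesis of~\eqref{eq:rule}, and put $a=a_2/\lambda^2$. On $[-\lambda,\lambda]$, the value of $\psi$ along the curves $\tilde u_i$ is at most $q(s)=a_0-a_1s/\lambda-as^2$. By~\eqref{eq:rule}, its value at the points $B(\tilde u_i(s+\cdot))$ is at most $q(s)-av$ when $|s|\le h$. Hence
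\[
\psi(u_1^B(s),\dots,u_k^B(s))\le q(s)-av\Big(1-\frac{s^2}{h^2}\Big)=a_0-av-\frac{a_1}{\lambda}s-\frac a2s^2 .
\]
For $|s|\le h$ this follows from~\eqref{eq:jensen}. It also holds for $h\le|s|\le1$, where the bracket is nonpositive. A second use of~\eqref{eq:rule} bounds $\psi$ at the points $(TB)u_i$ by $a_0-\frac32av$. This is at most $a_0-a_2v$, because $\lambda^2\le3/2$.

By the joint continuity in Lemma~\ref{lem:fixed}, the map $B\mapsto u^B$ is continuous into $\mathcal C$, and so $T$ is continuous. Let $B$ be a fixed point of $T$. Suppose that $U$ is harmonic with step $\delta$ within $h|\delta|$ of $t$, and let $u(s)=U(t-\lambda\delta s)$. Then $\tilde u(s)=U(t+\delta s)$, and $u^B=\tilde u$ on $[-1,1]$. Therefore $Bu=Bu^B=U(t)$, which is the case $j=1$. The general case follows by induction, since $(\lambda-1)\lambda^j+(\lambda^j-1)=\lambda^{j+1}-1$.
\end{proof}

\begin{lemma}\label{lem:max}
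Let $U_1,\dots,U_k$ be continuous on $[\alpha-\delta,\beta+\delta]$, and harmonic on $[\alpha,\beta]$ for the same rule and the same step $\delta>0$. For every term $\psi$ and every affine function $l$, the function $\psi(U_1,\dots,U_k)-l$ attains its maximum on one of the collars $[\alpha-\delta,\alpha]$ and $[\beta,\beta+\delta]$.
\end{lemma}

\begin{proof}
Write $F=\psi(U_1,\dots,U_k)$, and let $\ep>0$. Suppose that $F(t)-l(t)+\ep t^2$ is maximal at some $t_0\in[\alpha,\beta]$. Then $F(t_0+\delta s)\le F(t_0)+a_1s-\ep\delta^2s^2$ on $[-1,1]$ for some $a_1$. By~\eqref{eq:rule} we get $F(t_0)\le F(t_0)-\ep\delta^2v$, which is absurd. So the maximum lies in a collar, and we let $\ep\to0$.
\end{proof}

\begin{lemma}\label{lem:exist}
For every spreading rule $B$, all $x,z\in X$ and every $n\ge1$, there is a continuous curve $U$ on $[-2/n,1+2/n]$ that is harmonic on $[0,1]$ with step $1/n$ and satisfies
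\begin{equation}\label{eq:ends}
\kappa(U(t),x)\le\frac{nt+2}{n+2}\,\kappa(z,x),\qquad
\kappa(U(t),z)\le\frac{n(1-t)+2}{n+2}\,\kappa(x,z).
\end{equation}
\end{lemma}

\begin{proof}
Let $U^0(t)=\sigma(x,z,t)$ on $[0,1]$, extended by $x$ on the left and by $z$ on the right. For a continuous curve $U$, define
\[
(QU)(t)=\sigma\big(B(U(t+\cdot/n)),\ U^0(t),\ n\operatorname{dist}(t,[0,1])\big)
\]
on $[-1/n,1+1/n]$, and $(QU)(t)=U^0(t)$ elsewhere. Then $QU$ is continuous. The curve $U^0$ satisfies~\eqref{eq:ends}. These bounds are affine in $t$, so $Q$ preserves them, by~\eqref{eq:rule} and~\eqref{eq:jensen}. In particular, all the iterates $Q^rU^0$ take values in one compact set.

Let $w(t)=(nt+3)(n+3-nt)$, which is at least $1$ on the whole interval, and let $\theta=1-v/\max w<1$. If $\kappa(U,U')\le Cw$ pointwise, then~\eqref{eq:rule} and~\eqref{eq:jensen} give
\[
\kappa(QU,QU')\le C(w-v)\le C\theta w .
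\]
Hence $\kappa(Q^rU^0,Q^{r+j}U^0)\le C\theta^rw$, with $C$ independent of $r$ and $j$. The iterates therefore converge uniformly. Their limit $U$ satisfies~\eqref{eq:ends} and $QU=U$, and on $[0,1]$ the last equation says that $U$ is harmonic with step $1/n$.
\end{proof}

\end{document}
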